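# When Adaptive Tapering Escalates The Dose

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the integral tapering protocol of Gradu and Recht actually brings the dose down. For linearly progressing opponent processes $g$ with decay rate $\alpha$ and positive net effect, the answer is governed by the critical gain

$$K^\star=\frac{(1-\alpha)^2}{(1+\alpha)\,g(0)}.$$

Let $K_+\le K_-$ be the two gains of the protocol. If $K_-\le K^\star$, the dose stays bounded under every bounded natural progression. It also reaches zero in finite time whenever the natural progression converges to a level above the well-being threshold. If $K_->\frac98K^\star$, there is a patient of this same kind whose dose grows exponentially. The factor $\frac98$ can be removed when the gains are equal or when $2/(1-\alpha)$ is an integer, so $K^\star$ cannot be improved for any $\alpha$. For each $\alpha>0$, every tuning allowed by the original rule $K_+\le g(0)^{-1}\le K_-$ admits escalation.

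## 1 Introduction

An adaptive taper lowers the dose when the patient feels well and raises it when the patient does not. This flexibility carries a risk that a fixed schedule does not have. An extra dose relieves withdrawal now, causes more withdrawal later, and may then prompt a still larger dose. We study when a protocol designed to end drug use can create this cycle.

We work in the model of Gradu and Recht [1], recalled in Section 3. They show that taking the minimum effective dose (MED) is optimal when the dose response is known. For unknown responses they propose an integral controller tuned from the immediate effect $g(0)$. Their general guarantee for this controller concerns average well-being. We ask about the dose, for patients whom the MED tapers completely.

In Section 4, we prove that the controller succeeds on these patients when its gains are at most $K^\star$. The result holds from every initial dose. Within the class of linearly progressing responses, the withdrawal may have any shape and any delay, provided its total effect is smaller than the total benefit.

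In Section 5, we show that $K^\star$ is sharp by constructing patients whose doses grow exponentially. Escalation is possible as soon as $K_->\frac98K^\star$, however cautiously the dose is lowered. Hence no tuning based on $g(0)$ alone works for all decay rates. Section 6 gives an example, checkable by hand, that uses the gains from the experiments of [1].

## 2 Related Work

**Tapering Protocols.** The model of [1] formalizes Solomon's opponent process theory [2]. Nouri and Tupper [3] optimize dosing schedules in a different model of tolerance. The closest result to ours is [1, Proposition 5.3], which gives a finite taper when the benefit lasts one step and the natural progression increases to infinity. That result also ensures monotone doses and no constraint violation, which we do not claim. We allow benefits of any duration and bounded natural progressions.

**Constrained Integral Control.** Davison [4] showed that a sufficiently small integral gain regulates a stable plant with a suitable steady-state gain. Simpson-Porco [5] extends this principle to projected integrators, and Gilmore et al. [6] extend it to infinite-dimensional plants with anti-windup. Coughlan and Logemann [7] give circle and Popov criteria for integral control with input and output nonlinearities. Vanspranghe et al. [8] need no gain restriction, but assume a passive plant in continuous time. These works give sufficient conditions. For the class of [1], we find the largest gain bound that ensures global convergence, with both clipping and unequal gains present.

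**Multipliers and String Stability.** The number $K^\star$ comes from a linear frequency calculation of the kind used for string stability in traffic [9, 10]. Our contribution is to show that it governs the nonlinear protocol. The convexity step in Section 4 is the Zames–Falb multiplier argument [11, 12]. That argument does not directly cover a clipped integrator, for which we construct a storage function. Seiler and Carrasco [13] build periodic counterexamples by fitting a nonlinearity to a given plant. We fit a plant to a given nonlinearity, in part through a Wiener–Hopf factorization.

## 3 Problem Setting and Preliminaries

Let $u_t\ge0$ be the dose, $y_t$ the well-being, $y^{\rm nat}_t$ its natural progression, and $y_{\min}$ the lowest acceptable level. Put $e_t=y_{t+1}-y_{\min}$ and $n_t=y^{\rm nat}_{t+1}-y_{\min}$. Write $(x)_+=\max(x,0)$ and $(g*u)_t=\sum_{k=0}^t g(k)u_{t-k}$. Starting from any $u_0\ge0$, the dynamics and the protocol of [1] are

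$$e_t=(g*u)_t+n_t,\tag{3.1}$$

$$u_{t+1}=\big(u_t-\phi(e_t)\big)_+,\qquad \phi(e)=\begin{cases}K_+e&e\ge0,\\K_-e&e<0.\end{cases}\tag{3.2}$$

We always assume $0<K_+\le K_-$. We choose the unit of dose so that $g(0)=1$, which makes $K^\star=(1-\alpha)^2/(1+\alpha)$.

**Definition 3.1 (LPOP).** The response $g$ is a *linearly progressing opponent process* (LPOP) with rate $\alpha\in[0,1)$ if $g(k)\le\alpha g(k-1)$ for all $k\ge1$, and $g(k)\le0$ for some $k$. We call it *beneficial* if its net effect $\gamma=\sum_k g(k)$ is positive.

The first sentence is equivalent to [1, Definition 3.2].

**Definition 3.2 (Recovering Patient).** A *recovering patient* with rate $\alpha$ is a beneficial LPOP with rate $\alpha$, together with a natural progression that converges to a limit above $y_{\min}$.

Some condition on $\gamma$ is needed. If $-\infty<\gamma<0$, take $u_t=1/|\gamma|$ and $n=-g*u$. Then $n_t\to1$ and $e_t=0$ for all $t$, so neither the MED nor (3.2) ever lowers the dose.

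**A Recursive Form.** For a beneficial LPOP, set $p_0=0$ and $p_k=\alpha g(k-1)-g(k)\ge0$. The response is summable, and

$$\rho:=\sum_kp_k=1-(1-\alpha)\gamma<1 .$$

For $t\ge1$, the dynamics become

$$e_t-\alpha e_{t-1}=u_t-(p*u)_t+n_t-\alpha n_{t-1}.\tag{3.3}$$

Conversely, any $p_1,\dots,p_N\ge0$ with $\alpha\le\rho<1$ define a beneficial LPOP with rate $\alpha$, because $g(N)\le\alpha^{N-1}(\alpha-\rho)\le0$.

We will use the following fact several times.

**Lemma 3.3.** *Let $x,m$ be nonnegative sequences with $\|m\|_1<1$ and $x_t\le(m*x)_t+c_t$. If $c$ is bounded, so is $x$. If $c_t\to0$, then $x_t\to0$.*

*Proof.* We have $\max_{t\le T}x_t\le\|c\|_\infty/(1-\|m\|_1)$ for all $T$. If $c_t\to0$, then $\limsup x_t\le\|m\|_1\limsup x_t$. ∎

**Remark 3.4.** The MED tapers every recovering patient in finite time, after any finite dose history. Indeed, with $z_t=\sum_{k\le t}\alpha^ku_{t-k}$ we have $e=z-p*z+n$. The MED therefore gives $z_t=\max\{\alpha z_{t-1},(p*z)_t-n_t\}$. The argument of Lemma 3.3, with factor $\max(\alpha,\rho)$, shows $z_t\to0$. So $e_t$ is eventually positive, and from then on the MED is zero.

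## 4 Tapering Below The Critical Gain

The main theorem of this section says that subcritical gains lead to the smallest dose that is adequate in steady state.

**Theorem 4.1.** *Let $g$ be a beneficial LPOP with rate $\alpha$, and suppose $K_+\le K_-\le K^\star$. For every $u_0\ge0$:*

1. *If $y^{\rm nat}$ is bounded, the doses are bounded and $\frac1T\sum_{t=1}^Ty_t\ge y_{\min}-O(1/T)$.*
2. *If $y_t^{\rm nat}$ has a finite limit $y_\infty^{\rm nat}$, then $u_t\to(y_{\min}-y^{\rm nat}_\infty)_+/\gamma$.*
3. *For a recovering patient, $u_t=0$ for all sufficiently large $t$.*

The proof works with increments. Define

$$f_t=u_t-u_{t+1},\qquad \tilde e_t=\phi^{-1}(f_t),\qquad v_t=e_t-e_{t+1},\qquad d_t=v_t-\alpha v_{t-1},$$

with $d_0=v_0$. Thus $\tilde e_t$ is the part of the error on which the protocol acts. By (3.2),

$$e_t-\tilde e_t\ge0,\qquad u_{t+1}(e_t-\tilde e_t)=0.\tag{4.1}$$

The next lemma accounts for clipping with no loss in the constant. Its proof is in Appendix A.

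**Lemma 4.2.** *For any sequences obeying (3.2), there are numbers $V_t$ with $0\le V_t\le C_\alpha(\tilde e_t^2+v_t^2)$ such that, for $t\ge1$,*

$$d_t\tilde e_t-\frac{d_t^2}{2K^\star}\le V_{t-1}-V_t .$$

*Proof of Theorem 4.1.* We first control the increments. Let $a=f-p*f$ and $b=d-a$. Subtracting consecutive instances of (3.3) gives, for $t\ge1$,

$$b_t=p_{t+1}u_0+(n_t-n_{t+1})-\alpha(n_{t-1}-n_t).$$

So $b$ is bounded if $n$ is bounded, and $b_t\to0$ if $n$ converges.

Let $\Psi(x)=\frac12x\phi^{-1}(x)$. Its derivative $\phi^{-1}$ has slope at least $1/K^\star$. Strong convexity gives

$$\Psi\big((p*f)_t\big)\ge\Psi(f_t)-a_t\tilde e_t+\frac{a_t^2}{2K^\star}.$$

Since $\Psi(0)=0$ and $\rho<1$, Jensen's inequality bounds the left side by $(p*\Psi(f))_t$. Substitute $a=d-b$, put $\xi=d/K^\star-\tilde e$, and apply Lemma 4.2. For $t\ge1$ we obtain

$$\Psi(f_t)\le(p*\Psi(f))_t+V_{t-1}-V_t+b_t\xi_t.\tag{4.2}$$

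We have $|\tilde e_t|\le|f_t|/K_+$. Each of $d$ and $v$ is a sum of convolutions of $f$ and $b$ with summable kernels. By Cauchy–Schwarz, there is therefore a summable $m\ge0$ with

$$V+\xi^2\le m*\big(\Psi(f)+b^2\big).\tag{4.3}$$

Fix $\epsilon\in(0,\frac12]$ with $\rho+2\epsilon\|m\|_1<1$. Let $w_t=(1-\epsilon)^t$ and $A=w*\Psi(f)$. Summation by parts gives

$$\sum_{t=1}^Tw_{T-t}(V_{t-1}-V_t)=w_TV_0-V_T+\epsilon(w*V)_{T-1}\le w_TV_0+2\epsilon(w*V)_T.$$

Sum (4.2) with these weights, and use $b\xi\le2\epsilon\xi^2+b^2/\epsilon$ and (4.3). This yields

$$A\le(p+2\epsilon m)*A+2\epsilon\,m*w*b^2+\epsilon^{-1}w*b^2+\big(V_0+\Psi(f_0)\big)w.$$

Lemma 3.3 applies to $A\ge\Psi(f)$. Hence $f$, $\tilde e$ and $v$ are bounded when $n$ is bounded, and tend to zero when $n$ converges.

We now return to the doses. By (4.1), $u_{t+1}$ is the positive part of $u_{t+1}-(1-\alpha)(e_t-\tilde e_t)$. Using (3.3), this becomes

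$$u_{t+1}=\Big((p*u)_t-n_t+\alpha n_{t-1}+\big[(1-\alpha)\tilde e_t-f_t-\alpha v_{t-1}\big]\Big)_+.\tag{4.4}$$

If $n$ is bounded, so is the bracket, and Lemma 3.3 bounds $u$. Since $\phi(e)\le K_-e$, we also have $u_{t+1}\ge u_t-K_-e_t$. Summing gives

$$\frac1T\sum_{t=1}^Ty_t\ge y_{\min}-\frac{u_T-u_0}{K_-T},$$

which proves the first claim.

If $n_t\to n_\infty$, the bracket tends to zero. The number $u_\infty=(-n_\infty)_+/\gamma$ solves $u_\infty=(\rho u_\infty-(1-\alpha)n_\infty)_+$. So (4.4) gives

$$|u_{t+1}-u_\infty|\le(p*|u-u_\infty|)_t+o(1),$$

and Lemma 3.3 proves the second claim.

Finally, if $n_\infty>0$, then $u_t\to0$ and $e_t\to n_\infty$. Eventually $\phi(e_t)>u_t$, which proves the third claim. ∎

**Remark 4.3.** Theorem 5.1 of [1] states a bound on average well-being that involves neither the dose nor the later natural progression. It needs a correction: for $T=1$, it would bound $y_1$ from below whatever the value of $y_1^{\rm nat}$. The telescoping sum in its proof does not produce the term $g(0)u_T$, so the bound should include $-g(0)u_T/T$. An $O(1/T)$ guarantee then requires bounded doses, which Theorem 4.1 supplies for subcritical gains.

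## 5 Escalation Above The Critical Gain

We say that the protocol *escalates* if $\limsup_t\lambda^{-t}u_t>0$ for some $\lambda>1$. Since $u_{t+1}-u_t\le K_-(-e_t)_+$, this also forces $\liminf_t\lambda^{-t}y_t<0$. The worst days then become exponentially worse.

**Theorem 5.1.** *Let $\alpha\in[0,1)$, $0<K_+\le K_-$ and $K_->K^\star$. Suppose at least one of the following holds:*

- *(a) $K_+=K_-$;*
- *(b) $2/(1-\alpha)$ is an integer;*
- *(c) $K_-\ge1-\alpha$;*
- *(d) $K_->\frac98K^\star$.*

*Then the protocol escalates for some recovering patient with rate $\alpha$ and some initial dose.*

Under (a) or (b), the two theorems give an exact answer: the protocol tapers every recovering patient with rate $\alpha$, from every initial dose, if and only if $K_-\le K^\star$. For example, the threshold is $1/6$ at $\alpha=1/2$ and $1/190$ at $\alpha=9/10$, whatever the value of $K_+\le K_-$.

The rule of [1] requires $K_-\ge1$. By (c), it admits escalation for every $\alpha>0$. It also does so for $\alpha=0$ unless $K_-=1$ exactly.

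To prove the theorem, it suffices to find $p_1,\dots,p_N\ge0$ with $\alpha\le\rho<1$, together with an escalating solution of (3.2) such that

$$e_t-\alpha e_{t-1}=u_t-\sum_{k=1}^Np_ku_{t-k}+1-\alpha\qquad(t\ge N).\tag{5.1}$$

Indeed, define $g$ from $p$ and set $n=e-g*u$. Comparison with (3.3) gives $n_t-1=\alpha(n_{t-1}-1)$ for $t\ge N$, so the patient is recovering.

Both constructions below use the functions

$$h(x)=(x-1)(1-\alpha/x),\qquad\Gamma_\pm(x)=1+h(x)/K_\pm .$$

**Equal Gains.** Here a resonance drives the dose down to zero once per period, and each clipping leaves more drug in the system than the linear rule would.

*Proof of Theorem 5.1 when $K_+=K_-=K$.* Write $\Gamma=\Gamma_\pm$. On the unit circle,

$$|\Gamma(x)|^2-1=\frac{|x-1|^2}{K^2}\Big(|x-\alpha|^2-(1+\alpha)K\Big).$$

Since $K>K^\star$, this is negative for $x\ne1$ near $1$. So for a large prime $N$, there is an $N$th root of unity $\zeta\ne1$ such that $\Gamma(\zeta)$ is interior to the convex hull of all the $N$th roots. Hence there is a strictly positive probability vector $p$ for which $P(x)=\sum_{k=1}^Np_kx^{-k}$ satisfies $P(\zeta)=\Gamma(\zeta)$. The function

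$$\chi(x)=\frac{K(\Gamma(x)-P(x))}{x-\alpha}=1-\frac1x+\frac Kx\sum_{k\ge0}g(k)x^{-k}\tag{5.2}$$

then vanishes at $1$ and $\zeta^{\pm1}$.

By Fourier inversion, varying $p$ lets us vary the values of $\chi$ at the $N$th roots freely, subject to conjugate symmetry. First perturb $p$, keeping it positive, so that $1$ and $\zeta^{\pm1}$ are exactly the $N$th roots at which $\chi$ vanishes. Fix $\eta\in(0,1)$ with $(1+\eta)\cos(2\pi/N)<1$. Keeping the other values fixed, reset

$$\chi(1)=\epsilon,\qquad\chi(\zeta^{\pm1})=-2\epsilon/b,\qquad b\in[1-\eta,1+\eta].$$

For small $\epsilon>0$, the vector $p$ stays positive and $\rho=1-(1-\alpha)\epsilon/K$ lies in $(\alpha,1)$.

Consider the real periodic sequence $\pi_t=\sum_{\omega^N=1}\omega^t/\chi(\lambda\omega)$. At $\lambda=1$ we have, uniformly in $b$,

$$\epsilon\pi_t=1-b\operatorname{Re}\zeta^t+O(\epsilon).$$

Fix a small $\epsilon$. Then $\pi_t>0$ whenever $N\nmid t$, and $\pi_0$ has opposite signs at $b=1\pm\eta$. Both properties persist for some $\lambda>1$. For this $\lambda$, choose $b$ with $\pi_0=0$.

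For $t\in\mathbb Z$, put $u^\circ_t=\lambda^t\pi_t$ and $e_t^\circ=\sum_{k\ge0}g(k)u^\circ_{t-k}$. By (5.2),

$$u^\circ_{t-1}-Ke^\circ_{t-1}=\begin{cases}u_t^\circ>0&N\nmid t,\\-N\lambda^t&N\mid t.\end{cases}\tag{5.3}$$

Thus $(u^\circ,e^\circ)$ obeys (3.2), and it obeys (5.1) without the constant $1-\alpha$.

To restore the constant, couple (5.1) to the linear rule that sets $u_t=0$ when $N\mid t$ and $u_t=u_{t-1}-Ke_{t-1}$ otherwise. Over one period, this is an affine map of the state $(u_t,\dots,u_{t-N+1},e_t)$. Every affine map in finite dimension has a polynomially bounded orbit. To see this, split off the generalized eigenspace of the eigenvalue $1$, where all orbits are polynomial, and take the fixed point on the complementary invariant subspace.

Let $(u',e')$ be such an orbit. After discarding one period, we may assume $u'_0=0$. The strict signs in (5.3) have size proportional to $\lambda^t$. So for large $C$, the pair $(Cu^\circ+u',\,Ce^\circ+e')$ obeys both (3.2) and (5.1), and it escalates. ∎

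**Unequal Gains.** Here the dose never touches zero. It rises quickly and falls slowly, and the delayed withdrawal from each pulse causes a larger one. For a two-sided sequence $u$, define

$$\mathcal T(u)_t=u_t-\phi^{-1}(u_t-u_{t+1})+\alpha\phi^{-1}(u_{t-1}-u_t).$$

By (3.3), this is the value of $p*u$ that makes the unclipped protocol follow $u$ when $n=0$. The map $\mathcal T$ is local, Lipschitz and positively homogeneous, and $\mathcal T(u+1)=\mathcal T(u)+1$.

The following lemma, proved in Appendix B, provides a single pulse.

**Lemma 5.2.** *Suppose $K_+<K_-$, $K_->K^\star$, and one of (b), (c), (d) holds. Then there are $r_0,\dots,r_M\ge0$ with $\sum_kr_k<1$, and a sequence $U\ge0$ decaying exponentially in both directions, such that*

$$\mathcal T(U)_t=\sum_{k=0}^Mr_kU_{t+k}\qquad(t\in\mathbb Z).\tag{5.4}$$

*Moreover, $\hat U(x)=\sum_tU_tx^{-t}$ has no zeros on the unit circle.*

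Equation (5.4) looks forward in time. Repeating the pulse periodically turns these advances into delays.

*Proof of Theorem 5.1 when $K_+<K_-$.* For large $N$, let $U_t^\circ=\sum_jU_{t+jN}$. By exponential decay, $U^\circ$ satisfies (5.4) up to a uniform error $O(\vartheta^N)$, where $\vartheta<1$. Its discrete Fourier transform consists of values of $\hat U$ on the unit circle, which are bounded away from zero. We can therefore absorb the error into the coefficients:

$$\mathcal T(U^\circ)_t=\sum_{k=1}^N\tilde p_kU^\circ_{t-k},\qquad\tilde p_k=r_{N-k}+O(N\vartheta^N),$$

where $r_j=0$ for $j>M$. The sum $\tilde\rho=\sum_k\tilde p_k$ tends to $\sum_kr_k<1$.

Let $\bar U=\hat U(1)/N>0$ be the mean of $U^\circ$, and set

$$\pi=U^\circ+1,\qquad p_k=\tilde p_k+\frac{1-\tilde\rho}{N(1+\bar U)}.$$

Then

$$\mathcal T(\pi)_t=\sum_kp_k\pi_{t-k},\qquad 1-\rho=\frac{(1-\tilde\rho)\bar U}{1+\bar U}.$$

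Fix $N$ so large that every $p_k$ is positive and $\alpha<\rho<1$.

Now let $u_t^\circ=\lambda^t\pi_t$. After division by $\lambda^t$, the equations $\mathcal T(u^\circ)_t=\sum_kp_ku^\circ_{t-k}$ form an $N\times N$ linear system for the numbers $p_k\lambda^{-k}$. Its matrix $(\pi_{t-k})$ is invertible, because $\pi$ has no vanishing Fourier coefficient. Its right side is continuous in $\lambda$. So for some $\lambda>1$, the solution still has $p_k>0$ and $\alpha<\rho<1$.

Finally, with $\gamma=(1-\rho)/(1-\alpha)$ and $C$ large, take

$$u_t=Cu_t^\circ-1/\gamma,\qquad e_t=\phi^{-1}(u_t-u_{t+1}).$$

These doses are positive for $t\ge0$. They obey (3.2) and (5.1), and they escalate. ∎

## 6 A Worked Example

**Specification.** Use the gains $K_+=2/3$ and $K_-=2$ from the experiments of [1]. Let $g=(1,0,-0.9,0,0,\dots)$, a beneficial LPOP with rate $0$. Take $n_t=1$ for all $t$, and start from $u_0=100$. After the same first dose, the MED follows $u_{t+2}=(0.9u_t-1)_+$ and is zero after step $44$.

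**Results.** Under (3.2), write $(a,b,c)=(u_{3j},u_{3j+1},u_{3j+2})$. We claim that every such triple satisfies

$$a\ge100,\qquad0\le b\le2a/3,\qquad0\le c\le4a/9.$$

The first triple, $(100,98/3,92/9)$, does. Given these bounds, the errors $e_{3j+2},e_{3j+3},e_{3j+4}$ have signs $-,+,+$. The next triple is

$$a'=1.8a-c-2,\qquad b'=\tfrac13a'+0.6b-\tfrac23,\qquad c'=\tfrac13b'+0.6c-\tfrac23 .$$

It follows that $a'\ge4a/3$, that $0<b'\le(\frac13+\frac3{10})a'$, and that $0<c'\le(\frac29+\frac15)a'$. This proves the claim, and hence

$$u_{3j}\ge100\,(4/3)^j .$$

All partial sums of $g$ are positive, so $\sum_{t\le T}e_t>0$ for every $T$. This patient's average well-being stays above $y_{\min}$ throughout the escalation. A guarantee on the average alone would not detect it.

## 7 Conclusion & Discussion

For recovering patients, the largest admissible gain depends on how long a dose lasts as well as on its immediate effect. It scales as the inverse square of the time constant $1/(1-\alpha)$. Choosing a large $K_-$ corrects bad days quickly, but it also makes escalation possible.

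One range remains unsettled. For unequal gains with $K^\star<K_-\le\frac98K^\star$, Theorem 5.1 requires (b) or (c). We expect $K^\star$ to be the threshold there too, but have not proved it. We also do not treat complete tolerance, $\gamma=0$.

The escalating patients are worst cases within the LPOP class. We make no claim that the two-pole responses simulated in [1] escalate. It would be useful to know which empirically supported restrictions on the withdrawal permit larger gains.

## A Proof of Lemma 4.2

Set $D=\alpha/(2K^\star)$, $B=(1-\alpha)D$, $\delta_t=v_t-v_{t-1}$, and

$$Q_t=\tfrac{1-\alpha}2e_{t+1}^2-\alpha e_{t+1}v_t,\qquad H_t=Q_t+Bv_t^2 .$$

Since $2(1-\alpha)B=\alpha(1+\alpha)\ge\alpha^2$, we have $H_t\ge0$. Direct expansion gives, for $t\ge1$,

$$d_te_t=Q_{t-1}-Q_t+\tfrac{1+\alpha}2v_t^2,\tag{A.1}$$

$$\frac{d_t^2}{2K^\star}=\tfrac{1+\alpha}2v_t^2+D\delta_t^2+B(v_t^2-v_{t-1}^2).\tag{A.2}$$

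Define $V_t=H_t-W_t$, where

$$W_t=\begin{cases}(Q_t)_+&\text{if }u_{t+1}=0\text{ and }e_{t+1}>0,\\0&\text{otherwise.}\end{cases}$$

In the first case, $V_t=\min(H_t,Bv_t^2)$. In the second, $V_t=H_t$ and there are two possibilities. Either $u_{t+1}>0$, so that $e_{t+1}=\tilde e_t-v_t$, or $e_t\ge0\ge e_{t+1}$, so that $|e_{t+1}|\le v_t$. This proves the bounds on $V_t$.

By (A.1) and (A.2), the remaining claim is equivalent to

$$D\delta_t^2+d_t(e_t-\tilde e_t)\ge W_{t-1}-W_t.\tag{A.3}$$

Suppose first that $\tilde e_t=e_t$. Then we cannot have both $u_t=0$ and $e_t>0$. So $W_{t-1}=0$, and (A.3) holds.

Otherwise $u_{t+1}=0$, $e_t>0$, and $e_t-\tilde e_t=\kappa e_t$ for some $\kappa\in(0,1]$. Since $\kappa=1$ when $u_t=0$, we have $W_{t-1}\le\kappa(Q_{t-1})_+$. It is enough to prove

$$J:=D\delta_t^2+d_te_t\ge(Q_{t-1})_+-W_t,\tag{A.4}$$

because the left side of (A.3) is at least $\kappa J$, and $W_t\ge0$.

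*Case $Q_{t-1}\ge0$.* By (A.1), it suffices to show $Q_t\le W_t+\frac{1+\alpha}2v_t^2$. If $e_{t+1}>0$, then $W_t=(Q_t)_+$ and this is clear. If $e_{t+1}\le0$, then $|e_{t+1}|\le v_t$, so $Q_t\le(\frac{1-\alpha}2+\alpha)v_t^2$.

*Case $Q_{t-1}<0$.* Then $\alpha>0$ and $v_{t-1}>\frac{1-\alpha}{2\alpha}e_t$. Since $d_t=\delta_t+(1-\alpha)v_{t-1}$,

$$J\ge D\delta_t^2+\delta_te_t+\frac{(1-\alpha)^2}{2\alpha}e_t^2 .$$

This quadratic form has discriminant $1-(1+\alpha)<0$. So $J\ge0$, which gives (A.4). ∎

## B Proof of Lemma 5.2

Write $R(x)=\sum_kr_kx^k$. If $\alpha=0$, then $K_->1$, and substitution verifies the lemma with

$$\beta=\frac{(1-K_+)_+}{1-K_+/K_-},\qquad U_t=\begin{cases}\beta^t&t\ge0,\\0&t<0,\end{cases}\qquad R(x)=\Big(1-\frac1{K_+}\Big)_++\frac x{K_-},$$

where $0^0=1$. From now on, assume $\alpha>0$.

**Matching Two Moments.** Put $\mu=(1-\alpha)/K_-$ and $\nu=(1+\alpha)/(1-\alpha)$, so that $\nu/\mu=K_-/K^\star>1$. The coefficients of $\Gamma_-$, indexed by their exponents, have total mass $1$, first moment $\mu$ and second moment $\mu\nu$.

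Let $Z$ be the random variable on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with mean $\mu$. We claim that $\mathbb EZ^2<\mu\nu$.

- If $\mu\le1$, which is condition (c), then $\mathbb EZ^2=\mu<\mu\nu$.
- If $\mu>1$ and (b) holds, then $\nu$ is an integer. So $1\le Z\le\nu$ and $Z\not\equiv\nu$, which gives the claim.
- If $\mu>1$ and (d) holds, let $\theta$ be the fractional part of $\mu$. Then $\operatorname{Var}Z=\theta(1-\theta)\le(1+\theta)^2/8\le\mu^2/8$. So $\mathbb EZ^2\le\frac98\mu^2<\mu\nu$.

For large $M$, there is also a law with full support on $\{0,\dots,M\}$, mean $\mu$, and second moment above $\mu\nu$. Mix it with the law of $Z$ to make the second moment exactly $\mu\nu$. The generating polynomial $R_0$ of this mixture has positive coefficients, and $\Gamma_--R_0$ vanishes to order at least three at $1$.

Let $c=1/K_+-1/K_->0$, so that $\Gamma_+=\Gamma_-+ch$. At $1$, the function $\Gamma_+-R_0$ has value $0$ and derivative $c(1-\alpha)>0$. Hence it is negative at some $x_0\in(0,1)$.

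For $s>1$, let $R$ be $R_0$ plus the quadratic Taylor polynomial of $\Gamma_--R_0$ at $s$. Then $\Gamma_--R$ vanishes to order at least three at $s$, and $R\to R_0$ as $s\downarrow1$. Fix $s$ so that $R$ has positive coefficients and $\Gamma_+(x_0)<R(x_0)$.

**A Factorization.** The polynomial $x(\Gamma_--R)(x)$ has constant term $\alpha/K_-$, and its coefficients of degree at least $3$ are nonpositive. Divide it by $(1-x/s)^2$. Expanding $(1-x/s)^{-2}$ in powers of $1/x$ shows that the quotient has nonpositive coefficients in every positive degree. The quotient also vanishes at $s$. Therefore

$$x(\Gamma_--R)(x)=\frac{\alpha}{K_-}(1-x/s)^2\big(1-L(x)\big),\tag{B.1}$$

where $L$ is a polynomial with nonnegative coefficients, $L(0)=0$ and $L(s)=1$. In particular, (B.1) has no zeros in $|x|<s$. Evaluating it at $1$ gives $R(1)<1$.

**The Falling Side.** The function $\Gamma_+-R$ is positive near $0^+$, negative at $x_0$, and positive at $1$. It therefore has roots $0<\beta_2<\beta_1<1$. Define $F_t=\beta_1^t-\beta_2^t$ for $t\ge0$ and $F_t=0$ for $t\le0$. Then $F\ge0$ and

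$$\hat F(x)=\frac{(\beta_1-\beta_2)x}{(x-\beta_1)(x-\beta_2)}.$$

Let $S$ be the sequence with transform $\hat S=(\Gamma_+-R)\hat F$, recalling that multiplication by $x$ advances a sequence by one step. For $t\ge1$ we have $S_t=0$, because $\beta_1$ and $\beta_2$ are roots. For $t\le-1$ we have $S_t=-\sum_kr_kF_{t+k}\le0$. Thus $\hat S$ is a polynomial whose nonconstant coefficients are nonpositive.

Also $\hat S(s)=ch(s)\hat F(s)>0$. It follows that the $j$th Taylor coefficient of $\hat S(x)/(1-x/s)$ is at least $s^{-j}\hat S(s)>0$.

**The Rising Side.** Define a sequence $q$ by

$$\hat q(x)=\frac{\hat S(x)}{(\Gamma_--R)(x)}=\frac{K_-x}{\alpha}\cdot\frac{\hat S(x)}{1-x/s}\cdot\frac1{(1-x/s)(1-L(x))}.$$

Each factor is analytic in $|x|<s$ and has nonnegative Taylor coefficients. So $q$ is nonnegative, supported on $t\le-1$, and exponentially decaying.

Set $f=F-q$. The supports of $F$ and $q$ are disjoint, so $e:=\phi^{-1}(f)=F/K_+-q/K_-$. Consequently

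$$(1-R)\hat f+h\hat e=(\Gamma_+-R)\hat F-(\Gamma_--R)\hat q=0.\tag{B.2}$$

Finally, define $U$ by

$$\hat U(x)=\frac{\hat f(x)}{1-x}=\frac{c\,(1-\alpha/x)\,\hat F(x)}{(\Gamma_--R)(x)}.$$

This function is analytic and nonzero near the unit circle, so $U$ decays exponentially in both directions. Since $U_t-U_{t+1}=f_t$, the sequence first rises and then falls, and hence $U\ge0$. Dividing (B.2) by $1-x$ gives $\hat U-(1-\alpha/x)\hat e=R\hat U$, which is (5.4). ∎
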